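# The Group Structure of Data Augmentation: When Spurious Factors Can and Cannot Be Removed

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation is often regarded as the safest way to remove a spurious factor of variation. Wang and Veitch argue that, given every label-preserving transformation, risk minimization on augmented data recovers the best counterfactually invariant predictor. We determine how much of this guarantee holds when the transformations form a group and are sampled independently of the input, from the best possible distribution. For zooms and shifts, we give a problem where the invariant classifier has error 25%, yet every sampling distribution leaves a test domain, covered by the augmented data, with error 100%. We find the sharp threshold for this failure. We then classify all compactly generated groups. Exact recovery is always possible if and only if the group is compact. Approximate recovery is always possible if and only if the group has polynomial growth and a compact conjugation-invariant neighborhood of the identity. For bounded spurious factors, the condition is subexponential growth. Whenever approximate recovery fails, the worst-case failure is total.

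## 1 Introduction

A predictor can fail in a new domain because it relies on a factor, such as lighting or framing, whose association with the label has changed. A common remedy is to transform the training inputs in ways that change this factor and nothing else. Wang and Veitch [WV22] analyze two versions of this remedy.

- **Hard consistency.** Require that $\phi(x)=\phi(t(x))$ for every transformation $t$.
- **Augmented risk minimization.** Draw $t$ at random, independently of the example, and train on $(t(X),Y)$.

Their data augmentation theorem (Section 3.1 of their paper) assumes that the transformations preserve labels and reach every value of the spurious factor. For the second method, it also assumes that the factor is "purely spurious". It concludes that both methods recover the optimal counterfactually invariant predictor.

The theorem does not say how $t$ should be sampled. A poor choice can plainly fail, for instance one that almost always selects the identity. This leaves two questions. Does some sampling distribution always work, at least approximately? If none does, how large is the failure?

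We answer both for groups of transformations, allowing the sampling distribution to be tuned with full knowledge of the training distribution. The development has three steps.

1. We construct a problem with zooms and shifts that meets all the hypotheses above and defeats every sampling distribution. We compute the best achievable invariance exactly.
2. We prove a dichotomy. For each group, either augmentation comes arbitrarily close to invariance on every problem, or there are problems on which it fails completely.
3. We identify the groups on each side of the dichotomy.

## 2 Augmentation under Causally Invariant Domain Shifts

Consider classifying objects in photographs. An object has a *content*, which bears a stable relation to its label. It also has a *pose*, such as its position and size in the frame. Photographers frame different classes differently, and their habits vary between domains. We identify a pose with the transformation that produces it from a reference position.

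**Poses.** Throughout, $G$ is a locally compact second countable group, generated by a compact symmetric neighborhood $C$ of the identity. This includes all finitely generated groups and all connected Lie groups. Write $\mathrm{vol}$ for right Haar measure. The group has *polynomial growth* if $\mathrm{vol}(C^n)$ is bounded by a polynomial in $n$. It has *subexponential growth* if $\mathrm{vol}(C^n)^{1/n}\to1$.

**Definition 1.** A *problem* is a training distribution of a label $Y\in\{\pm1\}$ and an input $X=(V,Z)$, with content $V$ and pose $Z\in G$, such that $V$ and $Z$ are independent given $Y$. We write $\nu_\pm$ for the law of $Z$ given $Y=\pm1$, and assume that

$$f^*(v)=\log\frac{P(Y=1\mid V=v)}{P(Y=-1\mid V=v)}$$

is finite. The problem is *bounded* if $\nu_+$ and $\nu_-$ have compact support. An *environment* changes the joint law of $(Y,Z)$ and keeps the law of $V$ given $(Y,Z)$.

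This is an anti-causal CISA family in the sense of [WV22], with a confounder that sets $Y$ and $Z$. The potential outcomes are $X(z)=(V,z)$. So the invariant part of $X$ is $V$, and $f^*$ is the optimal counterfactually invariant predictor for cross-entropy.

The transformations $t_g(v,z)=(v,gz)$ are label-preserving and enumerate all potential outcomes. The pose is purely spurious because $V$ and $Z$ determine $X$. Thus all hypotheses of the data augmentation theorem hold.

**Augmentation.** We write $\mu\nu$ for convolution, the law of $gz$ when $g\sim\mu$ and $z\sim\nu$ are independent.

**Definition 2.** A *policy* is a probability measure $\mu$ on $G$. Its augmented data are $(t_g(X),Y)$, where $g\sim\mu$ is independent of $(X,Y)$. An environment is *covered* if its pose distribution is absolutely continuous with respect to that of the augmented data.

By Bayes' rule, the log-odds predictor that minimizes cross-entropy on augmented data is

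$$f_\mu(v,z)=f^*(v)+\Delta_\mu(z),\qquad \Delta_\mu=\log\frac{d(\mu\nu_+)}{d(\mu\nu_-)}\in[-\infty,\infty].\tag{2.1}$$

Any other strictly proper loss yields the same class probabilities. The predictor is determined almost surely in every covered environment, so a failure there cannot be attributed to extrapolation.

**Definition 3.** The *residual bias* $B(\mu)$ is the essential supremum of $|\Delta_\mu|$ on the augmented data. Equivalently, it is the least $B$ with $e^{-B}\mu\nu_-\le\mu\nu_+\le e^{B}\mu\nu_-$. We set $B^*=\inf_\mu B(\mu)$.

The invariant predictor is recovered exactly when $B(\mu)=0$. In every covered environment, the cross-entropies of $f_\mu$ and $f^*$ differ by at most $B(\mu)$. Requiring a policy to use all transformations does not change $B^*$, since $B(\lambda\mu)\le B(\mu)$ and we may give $\lambda$ a positive density.

The proof in [WV22] treats the transformed pose as independent of the example. That is correct for transformations that *overwrite* $Z$. A transformation that *moves* $Z$, like the rotation in their example, leaves the term $\Delta_\mu$.

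## 3 When Augmentation Learns the Invariant Predictor

All proofs are in the appendix.

### 3.1 Zooms and Shifts

Let $\mathrm{Aff}$ be the group of maps $x\mapsto ax+b$ with $a>0$. The group $G=\mathrm{Aff}\times\mathrm{Aff}$ zooms and shifts each axis of an image. A pose is a bounding box, namely the image of the unit square.

Fix an integer $k\ge2$ and $\alpha\in(0,1/2)$. The *strip problem* is as follows.

- The label is uniform, and $V$ is the label flipped with probability $\alpha$.
- A positive object fills one of $k$ equal horizontal strips of the unit square, chosen uniformly.
- A negative object fills one of $k$ equal vertical strips, chosen uniformly.

Put $M=(1-\alpha)/\alpha$, so that $f^*(v)=v\log M$. The invariant classifier has error $\alpha$ in every environment. By (2.1), the augmented classifier ignores the content and outputs $\pm1$ on the set of poses

$$D_\pm=\{z:\pm\Delta_\mu(z)>\log M\}.$$

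Let $\kappa_\pm=(\mu\nu_\pm)(D_\pm)$ be the fraction of each augmented class that falls in the corresponding set. Let $p_R$ be the probability under $\mu$ that $|b|\le Ra$ on both axes. This is the probability that the image is shifted by at most $R$ times its new width and height.

**Theorem 4.** *In the strip problem, $B^*=\log k$. Moreover:*

1. *If $M>k$, some policy gives $\operatorname{sign}f_\mu=\operatorname{sign}f^*$ in every covered environment.*
2. *If $M<k$, every policy has a covered environment with balanced labels in which $\operatorname{sign}f_\mu$ has error $1$.*
3. *If $M<k$, then for every policy and every $R\ge0$,*

$$\kappa_\pm\ \ge\ \frac{p_R}{c\,(2R+1)^{\theta}},\qquad \theta=\frac{\log M}{\log k},\qquad c=\frac{M}{M-1}+\frac{k}{k-M}.$$

*The exponent $\theta$ cannot be lowered, whatever the constant $c$.*

For example, take $k=4$ and $\alpha=0.25$, the noise level in the experiments of [WV22]. Every policy then has a covered environment with error 100%. Suppose also that the policy shifts images by at most their own width and height. Then more than 7% of each augmented class is classified by pose alone, however wide the range of zooms.

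### 3.2 Recovery Is All or Nothing

One might expect some groups to leave a small positive bias in the worst case. This never happens.

**Theorem 5.** *Fix $G$, and consider either the class of all problems or the class of bounded problems. Over this class, $\sup B^*$ is $0$ or $\infty$.*

*If it is $\infty$, then for every $\alpha\in(0,1/2)$ the class contains a problem with the following property. The invariant classifier has error $\alpha$ in every environment, while every policy has a covered environment in which $\operatorname{sign}f_\mu$ has error $1$.*

The idea is that a weak guarantee can be amplified. Repeated use of any finite bound on the bias makes the two pose distributions close in total variation. The remaining discrepancy, once normalized, is the pose distribution of a new problem. One more use of the bound, on that problem, makes the discrepancy small at almost every pose. Unlike in Theorem 4, the failing environment here may also change the label proportions.

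### 3.3 The Groups for Which Augmentation Works

Call $W\subseteq G$ an *invariant neighborhood* if it is a compact neighborhood of the identity and $gWg^{-1}=W$ for all $g$. Compact, abelian and discrete groups all have one.

**Theorem 6.**

1. *$B^*=0$ for every problem if and only if $G$ has polynomial growth and an invariant neighborhood.*
2. *$B^*=0$ for every bounded problem if and only if $G$ has subexponential growth.*
3. *Every bounded problem has a policy with $B(\mu)=0$ if and only if $G$ is compact. In that case, Haar measure works for every problem.*

For finitely generated groups, part 1 says that augmentation always works approximately exactly when the group is virtually nilpotent.

For part 2, a good policy must have a slowly varying density and finite mass. These requirements conflict when volume grows exponentially.

Part 1 is harder because a policy must also hide rare, distant poses. Hiding one forces extra mass onto distant transformations, which creates more poses to hide. This process can diverge even under polynomial growth. When there is an invariant neighborhood, we control it by adding noise that commutes with every transformation.

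### 3.4 Summary

The table applies Theorem 6 to familiar groups. Rigid motions have polynomial growth but no invariant neighborhood, because a small rotation is conjugate to rotations about arbitrarily distant centers. The groups in the last row are not unimodular, so they have exponential growth.

| Transformations | Exact | Approximate, all problems | Approximate, bounded problems |
|---|---|---|---|
| Rotations and flips about a point | yes | yes | yes |
| Shifts; or rotations and zooms about a point | no | yes | yes |
| Rigid motions of the plane | no | no | yes |
| Zooms and shifts; brightness and contrast; affine maps | no | no | no |

Hard consistency works in every row, since enforcing it at all inputs makes $\phi$ a function of $V$.

## 4 Insights for Robust Prediction

**Guarantees do not compose.** Brightness changes $x\mapsto x+b$ form an abelian group, as do contrast changes $x\mapsto ax$. Either factor alone can be removed to any accuracy. Together they generate $\mathrm{Aff}$, where the worst case is total failure.

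**Weak confounding is no protection.** Replace $\nu_\pm$ by $(1-\beta)\nu_\pm+\beta\nu_\mp$, with $0<\beta<1/2$, so that both classes occupy the same poses. A residual bias $B$ becomes

$$\log\frac{(1-\beta)e^B+\beta}{\beta e^B+1-\beta}.$$

As $B\to\infty$, this tends to $\log\frac{1-\beta}{\beta}$, which bounds the bias with no augmentation. So on the failing side of Theorem 5, the best policy can improve on doing nothing by an arbitrarily small amount.

**Causal structure matters for augmentation too.** The graphs of [WV22] permit an edge from content to pose, which Definition 1 omits. With that edge, even approximate recovery on all problems requires compactness. To see this, let $V$ include an index $n$, and give the two classes the poses $\mathrm{id}$ and $g_n$, where $g_n$ leaves every compact set. For any policy, the total variation distance between the two augmented pose laws tends to $1$ as $n\to\infty$.

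**Scope.** These are population results for unrestricted predictors, and the failing environment depends on the policy. They do not apply to methods that read the pose and undo it.

They also leave room for success when the test poses are known in advance. Suppose training and test poses lie in compact sets $F$ and $K$. The uniform policy on a compact neighborhood of $KF^{-1}$ gives $\Delta_\mu=0$ on $K$, moving the bias elsewhere. Our results say when it can be made small everywhere.

## 5 Related Work

**Causal accounts of augmentation.** Our starting point is [WV22], which builds on [VDYE21]. Ilse et al. [ITF21] interpret augmentation as a simulated intervention. Gao et al. [Gao+23] analyze augmentations that randomize spurious features in a linear model. We ask when moving a factor at random can substitute for resampling it.

**Group-theoretic accounts of augmentation.** Chen et al. [CDL20] study variance reduction by averaging over a group. Lawrence et al. [Law+25] show that augmentation can harm overparameterized regression when the data distribution is not symmetric. Tahmasebi et al. [TWJ26] show, for finite groups, that exact invariance can require the whole group. Our obstruction persists with the whole group and unlimited data.

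**Amenability and growth.** Making $\mu\nu_+$ and $\mu\nu_-$ close in total variation is classically governed by amenability, as in Hunt–Stein theory [BM81]. The group in Theorem 4 is amenable, so that theory does not detect the failure. Related anomalies of $\mathrm{Aff}$ are known: Student's interval has relevant subsets [BF63], and free subsemigroups obstruct strong forms of amenability that hold under subexponential growth [Ros74, Mon17].

**Borrowed techniques.** The density $e^{-\gamma|x|}$ and the packing argument in Theorem 6(2) are standard, notably in differential privacy [MT07, HT10]. The added step there is that a single two-class problem defeats all policies. The iteration in the first step of Lemma 7 is familiar from amenability theory, and Theorem 6(3) is a routine maximum principle. The use of infinite conjugacy classes in Theorem 6(1) adapts the switching elements of Frisch et al. [FHTV19], who found the same dividing line among finitely generated groups for bounded harmonic functions. We do not know of published versions of Theorems 4, 5 or 6(1)–(2).

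## 6 Conclusion

Having every label-preserving transformation does not ensure that augmented training removes a spurious factor, even approximately and with optimal sampling. When the factor is a pose in a group, we have characterized when it does. Zooms and shifts already fall on the wrong side, which separates augmented risk minimization from hard consistency. We leave open the corresponding classification for non-invertible transformations, and for objects whose symmetries make the pose ambiguous.

## A Proofs

Write $\delta_s$ for a point mass, $|\sigma|$ for the variation of a signed measure, and $\|\sigma\|=|\sigma|(G)$. Convolution with a positive measure $\mu$ preserves inequalities, and $|\mu\sigma|\le\mu|\sigma|$. If $\mu$ has density $p$ with respect to $\mathrm{vol}$, then $\mu\delta_s$ has density $p(xs^{-1})$. For $x\in G$, let $|x|=\min\{n\ge0:x\in C^n\}$. This length is bounded on compact sets.

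### A.1 Proof of Theorem 4

Let $w_j(x)=(x+j)/k$, and let $\omega$ be uniform on $w_0,\dots,w_{k-1}$. Then $\nu_+=\delta_{\mathrm{id}}\otimes\omega$ and $\nu_-=\omega\otimes\delta_{\mathrm{id}}$.

**Lower bound.** Let $1<M<k$. By the definition of $D_+$,

$$\mu\nu_+\le M\mu\nu_-+(\mu\nu_+)|_{D_+}.$$

Push this inequality forward under $(z_1,z_2)\mapsto z_1^{-1}(0)$. Let $m$ be the image of $\mu\nu_+$. It is the law of $-b/a$ on the first axis under $\mu$, so $m([-R,R])\ge p_R$.

Since $(gw_j)^{-1}(0)=k\,g^{-1}(0)-j$, the image of $\mu\nu_-$ is $mT$. Here $T$ is the Markov kernel $t\mapsto kt-J$, with $J$ uniform on $\{0,\dots,k-1\}$. Thus $m\le M\,mT+\xi$ for a positive measure $\xi$ of mass $\kappa_+$. Iterating,

$$m\le M^n\,mT^n+\sum_{i<n}M^i\,\xi T^i.$$

From any starting point, $T^i$ is uniform on $k^i$ points at unit spacing. It therefore gives $[-R,R]$ mass at most $\min(1,Nk^{-i})$, where $N=2R+1$. Evaluate the last display on $[-R,R]$ and let $n\to\infty$. The first term vanishes because $M<k$, leaving

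$$p_R\le\kappa_+\sum_{i\ge0}M^i\min(1,Nk^{-i})\le\kappa_+N^\theta\Big(\frac M{M-1}+\frac k{k-M}\Big).$$

The last step splits the sum at $i=\log_kN$. Exchanging the axes gives the same bound for $\kappa_-$. This proves the inequality in part 3.

For large $R$ we have $p_R>0$, so both $\kappa_\pm$ are positive. Let $Y$ be uniform. Given $Y=\mp1$, draw $Z$ from $\mu\nu_\pm$ conditioned on $D_\pm$. This environment is covered and has error $1$, proving part 2. Since $M\in(1,k)$ was arbitrary, we also get $B^*\ge\log k$.

**Upper bound.** Fix $\rho\in(0,1)$ and define finite measures on $\mathrm{Aff}$ by

$$\eta_0=\sum_{n\ge0}\rho^n\delta_{w_0^{-n}},\qquad \eta=\sum_{n\ge0}\rho^n\eta_0\omega^n.$$

We have $\eta_0\omega\ge\eta_0\delta_{w_0}/k\ge(\rho/k)\eta_0$. Hence $(\rho/k)\eta\le\eta\omega\le\eta/\rho$. For $\mu\propto\eta\otimes\eta$, both $\mu\nu_\pm$ lie between $(\rho/k)\mu$ and $\mu/\rho$, so $B(\mu)\le\log(k/\rho^2)$. Letting $\rho\to1$ gives $B^*=\log k$, and part 1 follows from (2.1).

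**The exponent.** Fix $1<L<M$ and an integer $\ell\ge1$, and put $\rho=L/M$. For integers $j\le\ell$, let $u_j$ be uniform on the maps $x\mapsto k^j(x+i)$ with $i=0,\dots,k^{\ell-j}-1$. These *levels* have disjoint supports, and $u_j\omega=u_{j-1}$. Put

$$\eta=\sum_{j=0}^{\ell}L^{-j}u_j+\sum_{j<0}\rho^{|j|}u_j,\qquad \mu\propto\eta\otimes\eta.$$

The density $r=d(\eta\omega)/d\eta$ is $0$ on level $\ell$, and is $1/L$ or $M/L$ on every other level. With respect to $\mu$, the measures $\mu\nu_+$ and $\mu\nu_-$ have densities $r(z_2)$ and $r(z_1)$. So $\Delta_\mu\le\log M$ unless $z_1$ is on level $\ell$, which gives $\kappa_+\le L^{-\ell}$.

Take $R=k^\ell$. Levels $0,\dots,\ell$ satisfy $|b|\le Ra$ and carry at least a fraction $1-\rho$ of $\eta$. Thus $p_R\ge(1-\rho)^2$, while $\kappa_+\le R^{-\log L/\log k}$. Letting $\ell\to\infty$ rules out every exponent below $\log L/\log k$, and $L<M$ was arbitrary. ∎

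### A.2 Proof of Theorem 5

**Lemma 7.** *Let $\mathcal P$ be the set of all probability measures on $G$, or the set of compactly supported ones. Suppose there is $M\ge1$ such that, for all $\nu,\nu'\in\mathcal P$, some policy satisfies $\mu\nu'\le M\mu\nu$. Then for all $\nu_1,\dots,\nu_r\in\mathcal P$ and $\varepsilon>0$, some policy satisfies*

$$(1-\varepsilon)\mu\le\mu\nu_i\le(1+\varepsilon)\mu\qquad(i=1,\dots,r).\tag{A.1}$$

*Proof. Step 1: total variation.* Let $\sigma\neq0$ be a finite signed measure with $\sigma(G)=0$, compactly supported in the second case. Its Jordan decomposition gives $\sigma=\frac12\|\sigma\|(\nu'-\nu)$ with $\nu,\nu'\in\mathcal P$.

Choose $\mu$ by the hypothesis. Both $\mu\nu$ and $\mu\nu'$ dominate $\mu\nu'/M$, so $\|\mu\sigma\|\le(1-1/M)\|\sigma\|$. A compactly supported policy $\mu'$ with $\|\mu'-\mu\|\le1/(2M)$ then satisfies

$$\|\mu'\sigma\|\le\Big(1-\frac1{2M}\Big)\|\sigma\|.$$

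We can repeat the argument on $\mu'\sigma$, making the norm as small as we like. Further convolution by policies never increases it. Treating the measures $\nu_i-\delta_{\mathrm{id}}$ in turn, we obtain a compactly supported policy $u$ for which

$$d=\sum_i|u\nu_i-u|\quad\text{satisfies}\quad\|d\|\le\varepsilon/M.$$

*Step 2: pointwise control.* If $d=0$, then $u$ satisfies (A.1). Otherwise, apply the hypothesis to $\nu=u$ and $\nu'=d/\|d\|$, both of which lie in $\mathcal P$. This gives a policy with $\mu d\le\varepsilon\mu u$. Hence

$$|\mu u\nu_i-\mu u|\le\mu d\le\varepsilon\mu u,$$

so $\mu u$ satisfies (A.1). ∎

If $\sup B^*<\infty$, the hypothesis of Lemma 7 holds. Applying (A.1) to $\nu_+,\nu_-$ gives $B^*\le\log\frac{1+\varepsilon}{1-\varepsilon}$ for every $\varepsilon\in(0,1)$. So $\sup B^*=0$.

If $\sup B^*=\infty$, choose $\nu_\pm$ with $B^*>\log\frac{1-\alpha}\alpha$. Let $Y$ be uniform, and let $V$ be $Y$ flipped with probability $\alpha$. For each policy there is a sign $y$ such that $D=\{y\Delta_\mu>\log\frac{1-\alpha}{\alpha}\}$ has positive probability in the augmented data. On $D$ the classifier outputs $y$. Take the environment with $Y=-y$ and with $Z$ drawn from the augmented pose law conditioned on $D$. It is covered and has error $1$. ∎

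### A.3 Proof of Theorem 6, parts 2 and 3

**Part 2, sufficiency.** Under subexponential growth, $e^{-\gamma|x|}$ is integrable for every $\gamma>0$. Let $\mu$ have density proportional to it. If $\nu_\pm$ are supported in $C^R$, then both $\mu\nu_\pm$ lie between $e^{-\gamma R}\mu$ and $e^{\gamma R}\mu$. So $B(\mu)\le2\gamma R$, and we let $\gamma\to0$.

**Part 2, necessity.** By compactness there is a finite set $S$ with $C^2\subseteq CS$. By induction, $C^{n+1}\subseteq CS^n$. Given $\varepsilon>0$, Lemma 7 provides a policy with $\mu\delta_s\le e^\varepsilon\mu$ for all $s\in S$. Thus $\mu(As)\ge e^{-\varepsilon}\mu(A)$ for every Borel set $A$.

Fix a compact $A$ with $\mu(A)>0$. Each $x\in C^{n+1}$ equals $cw$ for some $c\in C$ and $w\in S^n$. Then $Aw\subseteq ACx$, so $\mu(ACx)\ge e^{-\varepsilon n}\mu(A)$. By Fubini's theorem and right invariance,

$$e^{-\varepsilon n}\mu(A)\,\mathrm{vol}(C^{n+1})\le\int\mu(ACx)\,dx=\mathrm{vol}\big((AC)^{-1}\big)<\infty.$$

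Since $\varepsilon$ was arbitrary, growth is subexponential.

**Part 3.** On a compact group, Haar probability measure satisfies $\mu\nu=\mu$ for every $\nu$.

Conversely, take $\nu_-=\delta_{\mathrm{id}}$ and let $\nu_+$ be uniform on $C^2$, so that its support contains $C$. If $B(\mu)=0$, then $\mu=\mu\nu_+$. Choose a nonzero continuous $\varphi\ge0$ of compact support, and put $p(x)=\int\varphi(xg^{-1})\,\mu(dg)$. This function is continuous, nonzero, and vanishes at infinity. It satisfies $p(x)=\int p(xz^{-1})\,\nu_+(dz)$. Its set of maximizers is therefore nonempty, compact, and closed under right multiplication by $C$. That set must be all of $G$. ∎

### A.4 Proof of Theorem 6, part 1

We use five published facts. A group is *virtually nilpotent* if it has a nilpotent subgroup of finite index.

- **(F1)** A finitely generated group has polynomial growth if and only if it is virtually nilpotent (Wolf; Gromov [Gro81]).
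- **(F2)** A finitely generated group that is not virtually nilpotent has a nontrivial quotient in which every non-identity element has infinitely many conjugates (Duguid and McLain; see [FV18]).
- **(F3)** No group is a finite union of cosets of subgroups of infinite index [Neu54].
- **(F4)** A finitely generated virtually nilpotent group is finitely presented. In any finite presentation, a word of length $n$ representing the identity is a product of polynomially many conjugates of relators and their inverses (see [GHR03]).
- **(F5)** A compactly generated locally compact group whose conjugacy classes are relatively compact has a compact normal subgroup with abelian quotient [GM71]. In particular, it has polynomial growth.

Recall that $\mathrm{vol}(gA)=\chi(g)\mathrm{vol}(A)$ for a homomorphism $\chi:G\to(0,\infty)$, and that $G$ is *unimodular* if $\chi\equiv1$. Subexponential growth implies unimodularity, because $g^nC\subseteq C^{n|g|+1}$.

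#### Sufficiency

Say that $G$ has **property (D)** if, for every compact $K$, all probability measures $\nu_1,\dots,\nu_r$, and every $\varepsilon>0$, some policy satisfies

$$\mu\delta_s\le e^\varepsilon\mu\quad(s\in K),\qquad \mu\nu_i\le e^\varepsilon\mu\quad(i\le r).$$

Property (D) implies $B^*=0$. Indeed, apply it to $\nu_\pm$ and a symmetric $K$ with $\nu_\pm(K)\ge e^{-\varepsilon}$. The inequality for $s^{-1}$ gives $\mu\delta_s\ge e^{-\varepsilon}\mu$ for $s\in K$. So $e^{-2\varepsilon}\mu\le\mu\nu_\pm\le e^\varepsilon\mu$, and $B(\mu)\le3\varepsilon$.

**Lemma 8.** *Let $G$ have subexponential growth and a symmetric invariant neighborhood $W$. Let $N$ be the open normal subgroup generated by $W$. If the discrete group $G/N$ has property (D), then so does $G$.*

*Proof.* Fix $K$, the $\nu_i$, and $\varepsilon$. Bars denote images in $G/N$. Let $\bar\mu$ satisfy (D) for $\bar K$, the $\bar\nu_i$, and $\varepsilon$. After a left translation we may assume $c=\bar\mu(\mathrm{id})>0$. Put $a=4/(c\varepsilon)$.

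Choose a compact $K'\supseteq K$ so large that the combined tail $\tau=\sum_i\nu_i|_{G\setminus K'}$ satisfies $a\|\tau\|<1$. Call the measures $\nu_i|_{K'}$, and $\delta_s$ for $s\in K$, the *heads*.

*Step 1: absorb the heads without changing $c$.* Choose $\gamma>0$ with $2\gamma|s|\le\varepsilon$ on $K'$, and define

$$q(x)=\frac{e^{-\gamma|x|}}{\int_{xN}e^{-\gamma|y|}\,dy}.$$

The denominator is positive since $N$ is open, and finite by subexponential growth. Replacing $x$ by $xs^{-1}$ changes the numerator and the denominator each by a factor of at most $e^{\gamma|s|}$, because $xs^{-1}N=xNs^{-1}$. So $q(xs^{-1})\le e^\varepsilon q(x)$ for $s\in K'$.

Let $\pi$ have density $\bar\mu(\bar x)q(x)$. It is a probability measure with $\pi(N)=c$. For a head $h$, the density of $\pi h$ is at most $e^\varepsilon q(x)\,(\bar\mu\bar h)(\bar x)$. Therefore

$$\pi h\le e^{2\varepsilon}\pi.\tag{A.2}$$

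*Step 2: add commuting noise.* Choose $R\ge1$ with $\pi(W^R)\ge c/2$. Let $\lambda$ be the probability measure on $N$ with density proportional to $2^{-|x|_W/R}$, where $|x|_W$ is word length with respect to $W$. This function is integrable because $W$ lies in a power of $C$.

For $s\in W^R$ we have $\lambda\delta_s\ge\lambda/2$, so

$$\lambda\pi\ge(c/4)\lambda.\tag{A.3}$$

Conjugation preserves $|\cdot|_W$ and $\mathrm{vol}$, and hence $\lambda$. So $\lambda$ commutes with every finite measure on $G$.

*Step 3: absorb the tail.* Define

$$\mu=\lambda\mu_0,\qquad \mu_0=\sum_{n\ge0}\pi(a\tau\pi)^n.$$

The series has finite mass because $a\|\tau\|<1$. We have $\mu=(\lambda+a\mu\tau)\pi$. By (A.2), this gives $\mu h\le e^{2\varepsilon}\mu$ for every head. By commutation and (A.3), it also gives

$$\mu\ \ge\ a\mu\tau\pi\ =\ a\mu_0\tau\lambda\pi\ \ge\ \frac{ac}4\,\mu_0\tau\lambda\ =\ \frac1\varepsilon\,\mu\tau.$$

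Hence $\mu\nu_i\le(e^{2\varepsilon}+\varepsilon)\mu\le e^{3\varepsilon}\mu$. Normalizing $\mu$ proves (D), since $\varepsilon$ was arbitrary. ∎

Next, every finitely generated virtually nilpotent group $\Gamma$ has property (D). Take a normal nilpotent subgroup $H$ of finite index, and induct on its nilpotency class. If $H$ is trivial, then $\Gamma$ is finite and the uniform policy works.

Otherwise, let $N$ be the center of $H$. It is normal in $\Gamma$, and it is finitely generated as a subgroup of a finitely generated nilpotent group. Its elements have finitely many conjugates in $\Gamma$, since $H$ centralizes them. So $N$ is generated by a finite symmetric conjugation-invariant set containing the identity. The quotient $\Gamma/N$ has (D) by induction, and Lemma 8 applies by (F1).

Finally, let $G$ have polynomial growth and an invariant neighborhood $W$. Replace $W$ by $W\cap W^{-1}$, and let $N$ be the subgroup it generates. The set $C^nW$ contains a left translate of $W$ in each coset of $N$ that meets $C^n$. Thus $G/N$ has polynomial growth, and is virtually nilpotent by (F1). It therefore has (D), and Lemma 8 gives (D) for $G$.

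#### Necessity

Assume that $B^*=0$ for every problem. By Lemma 7, every finite family of probability measures has a policy satisfying (A.1). By part 2, $G$ has subexponential growth and so is unimodular.

Fix an open, symmetric, relatively compact neighborhood $O$ of the identity. Write $m_A$ for $\mathrm{vol}$ restricted to $A$. For any finite measure $\mu$, the measure $\mu m_A$ has density $x\mapsto\mu(xA^{-1})$.

*Step 1: $\sup_g\mathrm{vol}(OgO)<\infty$.* Otherwise, choose $g_n$ with $\mathrm{vol}(Og_nO)\ge3^n$. Apply (A.1) with $\varepsilon=1/2$ to the normalizations of

$$m_O,\qquad m_{O^2},\qquad \sum_{n\ge1}2^{-n}m_O\delta_{g_n}.$$

The three resulting convolutions are within a factor of $3$ of each other. Put $p(x)=\mu(xO)$ and $L=3\,\mathrm{vol}(O^2)/\mathrm{vol}(O)$. Then almost every $y$ is *good*, meaning that

$$\mu(yO^2)\le Lp(y)\qquad\text{and}\qquad p(y)\le3\cdot2^n\,p(yg_n)\ \text{ for all }n.$$

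If $y\in xO$ is good, then $xO\subseteq yO^2$, so $p(x)\le Lp(y)$.

Fix $x$ with $p(x)>0$, and let $z\in xOg_nO$ be good. The set of $y\in xO$ with $z\in yg_nO$ is open and nonempty, so it contains a good point $y$. Hence

$$p(x)\le Lp(y)\le3\cdot2^nL\,p(yg_n)\le3\cdot2^nL^2\,p(z).$$

Integrating over $z$, and using $\int p=\mathrm{vol}(O)$, gives $3^np(x)\le3\cdot2^nL^2\,\mathrm{vol}(O)$. This is false for large $n$.

*Step 2: there is an invariant neighborhood.* The measure $m_O\delta_gm_O$ has mass $\mathrm{vol}(O)^2$, is carried by $OgO$, and has density $x\mapsto\mathrm{vol}(O\cap xOg^{-1})$. By Step 1, some set $A=O\cap xOg^{-1}$ has volume at least a constant $c>0$ independent of $g$. For $y\in A$ we have $y^{-1}A\subseteq O^2\cap gO^2g^{-1}$. So

$$\mathrm{vol}(O^2\cap gO^2g^{-1})\ge c\qquad\text{for all }g.$$

Consider the closed convex hull in $L^2(G)$ of the indicators of the sets $gO^2g^{-1}$. Each of its elements has inner product at least $c$ with $1_{O^2}$. Conjugation acts isometrically and preserves the hull. Its unique element $\varphi$ of least norm is therefore nonzero and conjugation-invariant.

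The function $\psi(x)=\int\varphi(xy)\varphi(y)\,dy$ is continuous, symmetric, conjugation-invariant, and vanishes at infinity. It is positive at the identity. Thus $W=\{\psi\ge\psi(\mathrm{id})/2\}$ is a symmetric invariant neighborhood. Let $N$ be the subgroup it generates. The quotient $G/N$ is discrete and finitely generated.

*Step 3: $G/N$ is virtually nilpotent.* Otherwise, take the quotient $\Gamma$ provided by (F2). It inherits (A.1): lift the given measures to $G$, and push the resulting policy forward.

For every finite $A\subseteq\Gamma$ there is $g$ with $|AgA|=|A|^2$. Indeed, a collision $xgy=x'gy'$ with $(x,y)\ne(x',y')$ implies

$$g\,(y'y^{-1})\,g^{-1}=x'^{-1}x,\qquad y'y^{-1}\ne\mathrm{id}.$$

This confines $g$ to one coset of the centralizer of $y'y^{-1}$, which has infinite index. There are finitely many possible collisions, so by (F3) some $g$ avoids them all.

Choose $A_0$ with $16$ elements. Recursively choose $g_n$ so that $A_{n+1}=A_ng_nA_n$ has $|A_n|^2$ elements. Apply (A.1) with $\varepsilon=1$ to the point masses on $A_0$ and to $\sum_{n\ge0}2^{-n-1}\delta_{g_n}$. For all $x\in\Gamma$, this gives

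$$\mu(xy)\ge\tfrac12\mu(x)\quad(y\in A_0),\qquad \mu(xg_n)\ge2^{-n-2}\mu(x).$$

By induction, $\mu(xy)\ge c_n\mu(x)$ for $y\in A_n$, where $c_0=1/2$ and $c_{n+1}=2^{-n-2}c_n^2$. The recursions give $|A_n|c_n=2^{n+3}$. So $1\ge\mu(xA_n)\ge2^{n+3}\mu(x)$ for all $n$ and $x$. This forces $\mu=0$, a contradiction.

*Step 4: $G$ has polynomial growth.* Each conjugacy class of $N$ lies in a power of $W$. By (F5), $\mathrm{vol}(W^n)$ is polynomially bounded.

Take a finite symmetric $S$ with $C^2\subseteq CS$ whose image generates $G/N$. Fix a finite presentation of $G/N$ on $S$. Evaluated in $G$, the relators and all their conjugates lie in one fixed power of $W$. By (F4), two elements of $S^n$ with the same image in $G/N$ differ by an element of $W^{P(n)}$, for a fixed polynomial $P$.

By (F1), the image of $S^n$ has polynomially many elements. Hence $S^n$ is covered by polynomially many translates of $W^{P(n)}$. Also, $C$ is covered by finitely many translates of $W$. Since $W$ is conjugation-invariant, $C^{n+1}\subseteq CS^n$ is covered by polynomially many translates of $W^{P(n)+1}$. Its volume is therefore polynomially bounded. ∎
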